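\documentclass[sigconf,nonacm,natbib=true]{acmart}
\newcommand{\header}[1]{\vspace{1mm}\noindent\textbf{#1.}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\Gain}{\mathrm{Gain}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\Amin}{\underline{A}}
\allowdisplaybreaks

\title[Safe Deployment on Many Query Segments at Once]{Safe Deployment on Many Query Segments at Once: Near-Tight Minimax Bounds for Counterfactual Learning to Rank}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Exposure-based risk minimization aims to keep a ranker learned from clicks from performing worse than the production ranker on average. An average can hide harm to tail queries, a language or a market. Multi-group learning protects many overlapping segments, but only up to statistical noise, of order $N^{-1/2}$ for $N$ logged interactions.

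We determine, up to logarithmic factors, the worst-case cost of protecting segments below this noise level. We assume a position-based click model, known logging exposures and any finite family of query segments. With high probability, no segment may lose more than a tolerance $\eta$. For a candidate ranker with exposure-based $\chi^2$-divergence at most $\bar\chi\in[1,N]$, and for $0<\eta\le\sqrt{\bar\chi/N}/48$, the minimax regret relative to the candidate is
\[
\tilde\Theta\Big(\min\Big\{1,\ \sqrt{s\bar\chi/N},\ \bar\chi/(N\eta)\Big\}\Big).
\]
Here $s$ is the largest number of segments that each contain a query lying in none of the others. Thus all cut-offs of the query tail can be protected with tolerance $N^{-100}$ at the usual $N^{-1/2}$ rate, up to logarithms. In contrast, protecting $m$ cut-offs with tolerance zero multiplies the required data by $\tilde\Theta(m)$. Our method wraps any candidate and assumes no safety margin and no model of relevance.
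\end{abstract}

\maketitle

\section{Introduction}

Counterfactual learning to rank (CLTR) trains ranking models on logged clicks and removes position bias by inverse propensity scoring (IPS)~\cite{joachims2017,oosterhuis2020}. Because IPS estimates are noisy, the trained model can be worse than the production model that collected the log. Gupta, Oosterhuis and de Rijke~\cite{gupta2023} addressed this with a risk term based on the divergence between the exposure distributions of the two models. In their experiments this term removed most of the early loss in performance and did not slow convergence. They named tail queries as a setting for further study.

\header{Safety on average}
Their generalization bound concerns one number, the utility averaged over all queries. A model can raise this number by improving frequent queries while it degrades rare ones. The average also says little about deployment once the mix of queries changes. A practitioner therefore wants a guarantee for each of many overlapping segments: every language, every device, and the query tail at every cut-off.

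Two approaches are available. One can test a candidate on every segment and reject it if any test fails~\cite{thomas2019,metevier2019}. A single segment on which the candidate is neutral then blocks all gains elsewhere. Or one can use multi-group learning~\cite{blum2020,rothblum2021,tosh2022}, which keeps the gains but lets each segment lose as much as its estimation error. Losses of that size are what safe CLTR set out to prevent.

\header{Safety on every segment}
We ask whether safety remains nearly free when it must hold on all segments, with a tolerance far below the estimation error. The difficulty comes from overlap. Reverting to production on an uncertain segment removes part of the evidence for its neighbors, which can become uncertain in turn. We show that with zero tolerance such cascades are unavoidable. With any inverse-polynomial tolerance, however, the length of a cascade matters only logarithmically. The cost is then set by the \emph{star number} $s$ of the family, the size of its largest subfamily in which each segment has a query of its own.

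\header{Main contributions}
All results assume a position-based click model, independent interactions, known logging exposures and a finite family of segments.
\begin{enumerate}
\item For every such family we determine the minimax regret of safe deployment, up to logarithmic factors, at all positive tolerances below the noise level (Theorem~\ref{thm:main}).
\item We give a polynomial-time method that attains this regret. It mixes the candidate with production, with a query-dependent probability that is limited by the gains each segment has accumulated (Section~\ref{sec:method}).
\item For a finite policy class $\Pi$, we obtain a segment-safe learner whose overall regret is $\tilde O(\sqrt{\bar\chi(s+\log|\Pi|)/N})$ against every policy with divergence at most $\bar\chi$ (Corollary~\ref{cor:class}).
\item For tolerance zero we show that a different parameter, the height of the family, takes over. Here our bounds match up to a factor $\sqrt s$ and logarithms (Theorem~\ref{thm:exact}).
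\end{enumerate}
The paper is theoretical and reports no experiments.

\section{Related Work}

We discuss safety in learning from logs, and then guarantees for many groups.

\subsection{Safety in counterfactual learning}

Swaminathan and Joachims~\cite{swaminathan2015} regularize clipped IPS estimates by their variance. Later pessimistic estimators need only the comparator policy to be covered by the log~\cite{gabbianelli2024}. Our Lemma~\ref{lem:pess} and the selection step in Corollary~\ref{cor:class} are variants of these ideas. For ranking, Gupta et al.\ introduced the exposure-based divergence that we use~\cite{gupta2023}, and later treated trust bias and clipped exposure ratios~\cite{gupta2024}. Jagerman et al.~\cite{jagerman2020} use confidence bounds to decide when to replace a production policy. Oosterhuis and de Rijke~\cite{oosterhuis2021} make such a decision per query, which corresponds to disjoint segments.

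Seldonian algorithms~\cite{thomas2019,metevier2019} enforce several constraints with high confidence, but may return no solution when a constraint is nearly tight. Shekhar and Howard~\cite{shekhar2026} give a sample size that certifies non-harm across segments when a positive margin exists. We require no margin, and our candidate may be harmful on some segments.

\subsection{Guarantees for many groups}

Multi-group learning competes with the best hypothesis on each of many overlapping groups~\cite{blum2020,rothblum2021,tosh2022,globus2022}. In the supervised setting, Tosh and Hsu~\cite{tosh2022} average the iterates of a sleeping-experts algorithm~\cite{freund1997}. In our units, their error on a group $g$ is $\tilde O(\sqrt{P(g)/N})$. Our mixing scheme has the same form, but its weights are chosen to push the loss against production far below this error. The procedure in Section~\ref{sec:exact} follows the group-by-group patching of~\cite{tosh2022,globus2022}.

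For a single stream of rewards, online learners can combine a tiny loss against a baseline with nearly optimal regret~\cite{evendar2008,kapralov2011}. We seek this asymmetry for the population utility of many overlapping segments at once. Our way of locking in part of a segment's highest balance is inspired by Dawid et al.~\cite{dawid2011}.

The star number comes from active learning~\cite{hanneke2015}, and our height is a version of the combinatorial eluder dimension~\cite{li2022}. Hanneke~\cite{hanneke2024} relates the star number to closures of set systems, and Lemma~\ref{lem:unions} is an elementary fact of that kind. To our knowledge, neither parameter has previously been shown to govern safe policy improvement.

\section{Background}

\subsection{Learning to rank}

Queries $q$ are drawn from an unknown distribution $P$ on a countable set $Q$. A policy $\pi$ displays a possibly random ranking of $K$ documents from a finite set $D_q$. The user has a binary relevance vector, drawn from an unknown query-dependent distribution with means $r(d\mid q)$. Its entries may be dependent. Rank $k$ is examined with known probability $\theta_k$, independently of everything else, and $\theta_1=1$. A document is clicked when it is both examined and relevant.

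Let $\rho(d)$ be the probability that $d$ is examined under $\pi$ for query $q$. As in~\cite{gupta2023}, let $Z=\sum_k\theta_k\ge1$ and $\rho'(d)=\rho(d)/Z$, so that $\rho'$ sums to one. Utility is the expected number of clicks divided by $Z$:
\begin{equation}
U(\pi)=\E_q\Big[\sum_{d\in D_q}\rho'(d)\,r(d\mid q)\Big].
\end{equation}

\subsection{Counterfactual learning to rank}

The log holds $N\ge6$ independent interactions with a production policy $\pi_0$, whose exposures $\rho_0$ are known. For a policy $\pi$ define
\begin{align}
\Delta_\pi(q)&=\sum_d\big(\rho'(d)-\rho_0'(d)\big)\,r(d\mid q)\in[-1,1],\\
\chi_\pi(q)&=\sum_d\frac{(\rho'(d)-\rho'_0(d))^2}{\rho'_0(d)},\qquad
\chi(\pi)=\E_q[\chi_\pi(q)],
\end{align}
where $0/0=0$ and the value $\infty$ is allowed. In the notation of~\cite{gupta2023}, $\chi(\pi)=d_2(\rho\,\Vert\,\rho_0)-1$. Put $v_\pi(q)=2\chi_\pi(q)$. From one interaction with clicks $c$, the IPS estimate of $\Delta_\pi(q)$ is
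\begin{equation}
X^\pi=\frac1Z\sum_{d:\,\rho_0(d)>0}\Big(\frac{\rho(d)}{\rho_0(d)}-1\Big)c(d).
\end{equation}

\begin{lemma}\label{lem:moments}
If $v_\pi(q)<\infty$, then $\E[X^\pi\mid q]=\Delta_\pi(q)$ and $\E[(X^\pi)^2\mid q]\le v_\pi(q)$. Hence $|\Delta_\pi|\le\min\{1,\sqrt{v_\pi}\}$.
\end{lemma}
\begin{proof}
The mean follows from $\E[c(d)\mid q]=\rho_0(d)r(d\mid q)$. Put $\varphi_d=\rho(d)/\rho_0(d)-1$, and let $\theta(d)$ be the examination probability of $d$ in the displayed ranking. Given the ranking and the relevance vector, clicks are independent. So the conditional second moment of $ZX^\pi$ is at most
\[
\sum_d\varphi_d^2\theta(d)+\Big(\sum_d|\varphi_d|\theta(d)\Big)^2\le(1+Z)\sum_d\varphi_d^2\theta(d).
\]
Its average over rankings is $(1+Z)Z\chi_\pi(q)\le Z^2v_\pi(q)$.
\end{proof}

\subsection{Safe deployment on query segments}

A \emph{segment} is a nonempty subset of $Q$. We fix a finite family $\cG$ of segments and assume $Q\in\cG$, so that the overall average is protected too. The gain of $\pi$ on $g$ is
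\begin{equation}
\Gain_g(\pi)=\E_q[\one_g(q)\Delta_\pi(q)].
\end{equation}
A deployment method receives the log, $\pi_0$, $\cG$ and a \emph{candidate} $\pi_1$ that is independent of the log. It returns a policy $\hat\pi$. The method is \emph{$(\eta,\delta)$-safe} if, on every instance,
\begin{equation}
\Pr\big(\Gain_g(\hat\pi)\ge-\eta\ \text{ for all }g\in\cG\big)\ge1-\delta.
\end{equation}
The average loss within $g$ is then at most $\eta/P(g)$. The guarantee also extends to changes in traffic. If queries are reweighted by $\sum_gc_g\one_g$ with $c_g\ge0$, the loss is at most $\eta\sum_gc_g$.

Returning $\pi_0$ is always safe, so we also measure how much of the candidate's gain is given up:
\begin{equation}
\Reg=\max_{g\in\cG}\big\{\Gain_g(\pi_1)-\Gain_g(\hat\pi)\big\}\ \ge\ U(\pi_1)-U(\hat\pi).
\end{equation}
We call the right-hand side the \emph{overall regret}. We write $\Delta,v,X,\chi$ for the quantities that belong to $\pi_1$. The symbols $\tilde O$ and $\tilde\Theta$ hide fixed powers of $\log(N|\cG|/\delta)$ and, when $\eta>0$, of $\log(2/\eta)$. The constants $c,C>0$ are absolute.

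We use two standard facts throughout. First, $e^z\le1+z+z^2$ for $z\le1$. Second, if $\beta>0$ and $\E e^{\beta W_i}\le1$ for $i=1,\dots,m$, then
\begin{equation}\label{eq:max}
\E\max_iW_i\le\frac{\log m}{\beta},\qquad
\Pr\Big(\max_iW_i>\frac{\log(m/\delta)}{\beta}\Big)\le\delta.
\end{equation}

\section{A Characterization of the Price of Segment Safety}

Section~\ref{sec:star} introduces two parameters of a segment family. Section~\ref{sec:main} states the characterization, and Section~\ref{sec:lower} proves its lower bound.

\subsection{Star number and height}\label{sec:star}

A \emph{star} of size $k$ consists of segments $g_1,\dots,g_k\in\cG$ and queries $q^1,\dots,q^k$ such that $q^j\in g_i$ exactly when $i=j$. The \emph{star number} $s$ is the largest size of a star. The \emph{height} $h$ is the largest $k$ under the weaker requirement that $q^i\in g_i$ and $q^j\notin g_i$ for $j>i$. Thus $1\le s\le h\le|\cG|$.

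A partition into $m$ segments has $s=m$. A nested family has $s=1$ and $h=|\cG|$. A star contains at most one member of any nested subfamily. Therefore all upper and lower cut-offs on $m$ numeric query features have $s\le2m$, however fine the cut-offs are.

Let $\cF$ be the set of all unions of segments, including $\emptyset$.

\begin{lemma}\label{lem:unions}
$\log|\cF|\le s\log(|\cG|+1)$.
\end{lemma}
\begin{proof}
Write a union with as few segments as possible. Each of them has a query outside the others, so there are at most $s$ of them.
\end{proof}

\subsection{The minimax regret}\label{sec:main}

Let $\mathrm{Price}(\cG,N,\bar\chi,\eta,\delta)$ be the infimum, over $(\eta,\delta)$-safe methods, of the worst-case value of $\E[\Reg]$. The worst case ranges over all query distributions, document sets, relevance distributions, and pairs $\pi_0,\pi_1$ with $\chi\le\bar\chi$. Methods may depend on $\bar\chi$.

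\begin{theorem}\label{thm:main}
Fix any $K$ and position bias $\theta$, and any finite family $\cG$ with star number $s$. Let $1\le\bar\chi\le N$, $0<\delta\le1/4$ and $0<\eta\le\sqrt{\bar\chi/N}/48$. Then
\begin{equation}\label{eq:main}
\mathrm{Price}(\cG,N,\bar\chi,\eta,\delta)
=\tilde\Theta\Big(\min\Big\{1,\sqrt{\frac{s\bar\chi}{N}},\frac{\bar\chi}{N\eta}\Big\}\Big).
\end{equation}
The lower bound loses no logarithmic factor and holds already for the overall regret.
\end{theorem}

The upper bound $1$ is attained by returning $\pi_0$. The other two upper bounds are Theorems~\ref{thm:exp} and~\ref{thm:star}.

\header{Reading the bound}
As $\eta$ falls below the noise level $\sqrt{\bar\chi/N}$, halving the tolerance at first doubles the regret. This trade-off ends near $\eta=\sqrt{\bar\chi/(sN)}$. From there on, further safety costs only logarithmic factors. The resulting regret has the form of the exposure-based risk in~\cite{gupta2023}, with $N/s$ in place of $N$.

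\subsection{Star-number bound on the regret of any method}\label{sec:lower}

The following instances are used here and in Section~\ref{sec:exact}. Let $P$ be uniform on queries $q^1,\dots,q^k$. Each query has two disjoint lists $y_0,y_1$ of $K$ documents. The candidate displays $y_1$. Production displays $y_1$ with probability $\gamma=1/(1+\bar\chi)\le1/2$, and $y_0$ otherwise. Then $\chi=(1-\gamma)/\gamma=\bar\chi$.

Fix $0<\alpha\le1/4$ and signs $\zeta\in\{-1,1\}^k$. In an interaction with $q^i$, the documents of $y_1$ share one relevance bit with mean $1/2+\zeta_i\alpha$. Those of $y_0$ share an independent fair bit. If $\hat\pi$ gives the documents of $y_1$ normalized exposure $\gamma+z_i$ at $q^i$, then
\begin{equation}\label{eq:hardgain}
\Gain_g(\hat\pi)=\frac\alpha k\sum_{i:\,q^i\in g}\zeta_iz_i,\qquad-\gamma\le z_i\le1-\gamma.
\end{equation}
The \emph{augmented log} records the queries, the displayed lists, and the bit of $y_1$ whenever $y_1$ is displayed. The click log can be simulated from it without knowing $\zeta$. Each recorded bit contributes a log-likelihood ratio of size $\log\frac{1+2\alpha}{1-2\alpha}\le8\alpha$ for its sign.

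\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:main}]
Let $\varepsilon=\sqrt{\bar\chi/N}$ and
\[
k=\min\big\{s,\lfloor\varepsilon^{-2}\rfloor,\lfloor(\varepsilon/(48\eta))^2\rfloor\big\}\ge1,\qquad\alpha=\varepsilon\sqrt k/12.
\]
Then $\eta\le\alpha/(4k)$. Take the queries from a star of size $k$. Let $\mathbb P_+$ be the law of the augmented log when all signs are positive, and $\mathbb P_i$ its law when only $\zeta_i$ is negative. We have
\[
\mathrm{KL}(\mathbb P_+\Vert\mathbb P_i)\le(N\gamma/k)\cdot16\alpha^2\le1/9.
\]
By Pinsker's inequality their total variation distance is below $1/4$.

Under $\mathbb P_i$, safety on $g_i$ and Eq.~\ref{eq:hardgain} give $z_i\le\eta k/\alpha\le1/4$ with probability at least $3/4$. So $z_i\le1/4$ with probability at least $1/2$ under $\mathbb P_+$. Under $\mathbb P_+$ the overall regret is $\frac\alpha k\sum_i(1-\gamma-z_i)$, a sum of nonnegative terms. Its expectation is at least $\alpha/8$. Finally, $\varepsilon\sqrt k\ge\min\{\varepsilon\sqrt s,1,\varepsilon^2/(48\eta)\}/\sqrt2$.
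\end{proof}

\section{A Segment-Safe Risk Minimization Method for LTR}\label{sec:method}

Our method makes one offline pass over the log. It returns a policy that follows $\pi_1$ with a query-dependent probability and $\pi_0$ otherwise. We first describe the general scheme and then two choices of its weights.

\subsection{Pessimistic gain estimates}

Let $[X]_B$ denote $X$ clipped to $[-B,B]$. Since $(|z|-B)_+\le z^2/(4B)$,
\begin{equation}\label{eq:bias}
\big|\E[[X]_B\mid q]-\Delta(q)\big|\le v(q)/(4B).
\end{equation}

\begin{lemma}\label{lem:pess}
Condition on a query with $v\le B^2$, and let $Y=[X]_B-v/B$. Then $-2B\le Y\le B$, $\E Y^2\le4v$ and $\E Y\ge\Delta-5v/(4B)$. Moreover,
\begin{equation}\label{eq:mgf}
\E e^{uY}\le1+u\Delta\qquad\text{for }0\le u\le1/(8B).
\end{equation}
\end{lemma}
\begin{proof}
The first three claims follow from $v/B\le\sqrt v\le B$, Lemma~\ref{lem:moments} and Eq.~\ref{eq:bias}. For the last,
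$\E e^{uY}\le1+u\Delta-3uv/(4B)+4u^2v\le1+u\Delta$.
\end{proof}

\subsection{Mixing the candidate with production}\label{sec:scheme}

Fix $b>0$, and process $n$ interactions with queries $q_t$ and estimates $X_t$. Before round $t$, the scheme holds \emph{caution weights} $\lambda_{g,t}\ge0$, a clipping function $B_t:Q\to(0,b]$, and \emph{regret weights} $\omega_{g,t}>0$ that sum to one. For every query put
\begin{equation}
\Omega_t(q)=\sum_{g\ni q}\omega_{g,t},\qquad
\Lambda_t(q)=\Omega_t(q)+\sum_{g\ni q}\lambda_{g,t}.
\end{equation}
Call $q$ \emph{active} if $v(q)\le\min\{B_t(q),B_t(q)^2\}$. Let $w_t(q)=\Omega_t(q)/\Lambda_t(q)$ for active queries and $w_t(q)=0$ for the others.

If $q_t$ is active, let $Y_t$ be the estimate of Lemma~\ref{lem:pess} with $B=B_t(q_t)$. Otherwise let $Y_t=0$. The estimated and true gains of $g$ in round $t$ are
\begin{equation}
x_{g,t}=\one_g(q_t)w_t(q_t)Y_t,\qquad\mu_{g,t}=\E_q[\one_gw_t\Delta].
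\end{equation}
The regret weights are $\omega_{g,t}\propto\exp(\sum_{\tau<t}\ell_{g,\tau}/b)$, where
\[
\ell_{g,t}=\one_g(q_t)\,(1-w_t(q_t))\,[X_t]_b\,\one[v(q_t)\le b].
\]
The returned policy $\hat\pi$ follows $\pi_1$ with probability $\frac1n\sum_tw_t(q)$. Hence $\Gain_g(\hat\pi)=\frac1n\sum_t\mu_{g,t}$.

Write $\E_t$ for expectation given everything before round $t$. By Eq.~\ref{eq:mgf}, for $\beta>0$,
\begin{equation}\label{eq:super}
\E_te^{\beta(x_{g,t}-\mu_{g,t})}\le1\quad\text{whenever }\beta w_tB_t\le1/8\text{ on }g.
\end{equation}
With all functions evaluated at $q_t$, the definition of $w_t$ gives
\begin{equation}\label{eq:identity}
\sum_g\lambda_{g,t}x_{g,t}=\Omega_t(1-w_t)Y_t,\qquad\sum_g\lambda_{g,t}|x_{g,t}|\le|Y_t|.
\end{equation}
In words, the weighted gain that we give up equals the weighted gain credited to the segments. This turns a potential function for the caution weights into a regret bound.

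\begin{lemma}\label{lem:regret}
Suppose that a bounded process $\Phi_t$ satisfies
\begin{equation}\label{eq:potential}
\Phi_{t+1}\le\Phi_t-\sum_g\lambda_{g,t}x_{g,t}+\frac{Y_t^2}{2B_t(q_t)}
\end{equation}
in every round. With $\psi_t=\E_q\min\{1,v/B_t\}$, we have
\[
n\,\E[\Reg]\le\E[\Phi_1-\Phi_{n+1}]+2b\log|\cG|+8\sum_t\E\psi_t.
\]
\end{lemma}
\begin{proof}
Let $r_{g,t}=\E_q[\one_g(1-w_t)\Delta]$, so that $n\Reg=\max_g\sum_tr_{g,t}$. Condition on $q_t$. If it is active, Lemma~\ref{lem:pess} and Eq.~\ref{eq:identity} and~\ref{eq:potential} give
\[
\Omega_t(1-w_t)\Delta\le\E_t[\Phi_t-\Phi_{t+1}\mid q_t]+4v/B_t,
\]
and $v/B_t\le1$. If it is inactive, then $\Phi_{t+1}\le\Phi_t$. Also $v>B_t$ or $v>B_t^2$, so $|\Delta|\le\min\{1,\sqrt v\}\le\min\{1,v/B_t\}$. Averaging over $q_t$,
\begin{equation}\label{eq:weighted}
\sum_g\omega_{g,t}r_{g,t}\le\E_t[\Phi_t-\Phi_{t+1}]+4\psi_t.
\end{equation}

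It remains to pass from the weighted average to the maximum. Let $\psi=\E_q\min\{1,v/b\}\le\psi_t$ and $\bar\ell_{g,t}=\E_t\ell_{g,t}$. Then $|\ell_{g,t}|\le b$, $\E_t\ell_{g,t}^2\le b\psi$ and $|\bar\ell_{g,t}-r_{g,t}|\le\psi$. In round $t$, the logarithm of the normalizer of $\omega$ grows by at most $\sum_g\omega_{g,t}(\ell_{g,t}/b+\ell_{g,t}^2/b^2)$. Therefore
\[
\E\max_g\sum_t\ell_{g,t}\le b\log|\cG|+\E\sum_{t,g}\omega_{g,t}\bar\ell_{g,t}+n\psi.
\]
Further, $\E_t\exp((\bar\ell_{g,t}-\ell_{g,t})/b)\le e^{\psi/b}$, so Eq.~\ref{eq:max} gives
\[
\E\max_g\sum_t(\bar\ell_{g,t}-\ell_{g,t})\le b\log|\cG|+n\psi.
\]
Together, $n\E[\Reg]\le\E\sum_{t,g}\omega_{g,t}r_{g,t}+2b\log|\cG|+4n\psi$. Now apply Eq.~\ref{eq:weighted}.
\end{proof}

\subsection{Exponential caution weights}

The first choice of weights ignores the structure of $\cG$. Let $n=N$, $L'=\log(|\cG|^2(N+1)/\delta)$, and
\begin{equation}
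B_t=b=\frac{N\eta}{8L'},\qquad
\lambda_{g,t}=\frac1{|\cG|}\exp\Big(-\frac1{8b}\sum_{\tau<t}x_{g,\tau}\Big).
\end{equation}

\begin{theorem}\label{thm:exp}
For $\eta>0$ and $\delta\in(0,1)$, this method is $(\eta,\delta)$-safe and has $\E[\Reg]\le\eta+128\chi L'/(N\eta)$. If $\chi\le\bar\chi$ and $\eta\le\sqrt{\bar\chi/N}$, the bound is $\tilde O(\bar\chi/(N\eta))$.
\end{theorem}
\begin{proof}
Let $\Phi_t=8b\sum_g\lambda_{g,t}$. Since $|x_{g,t}|\le|Y_t|\le2b$, Eq.~\ref{eq:identity} gives
\[
\Phi_{t+1}\le\Phi_t-\sum_g\lambda_{g,t}x_{g,t}+Y_t^2/(8b).
\]
Lemma~\ref{lem:regret} bounds the regret by $(8+2\log|\cG|)b/N+16\chi/b$, which implies the stated bound.

The same display shows that $\sum_g\lambda_{g,t}$ grows by less than one per round. Thus $\lambda_{g,N+1}\le N+1$, that is, $\sum_tx_{g,t}\ge-8b\log(|\cG|(N+1))$. By Eq.~\ref{eq:max} and~\ref{eq:super}, with probability at least $1-\delta$ every $g$ has $\sum_t(x_{g,t}-\mu_{g,t})\le8b\log(|\cG|/\delta)$. Then $\sum_t\mu_{g,t}\ge-8bL'=-N\eta$.
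\end{proof}

\subsection{Balance-based caution weights}

For very small tolerances, each segment keeps a \emph{balance} $A_g$. It starts at $\eta$ and changes with the segment's estimated gains. A round may put only a small fraction of a balance at risk, so balances can grow geometrically. A separate barrier function for each balance would cost a power of $|\cG|$. Instead we attach one barrier to each query in a sample, and let it watch the smallest balance among the segments that contain that query.

\header{Parameters}
Let $n=\lfloor N/2\rfloor$, $b\in[1,n]$, $\eta\in(0,1]$ and
\begin{equation}
\begin{aligned}
J&=\lceil\log_2(3n^2/\eta)\rceil,&L&=\log(|\cG|(J+1)/\delta),\\
p&=4JL,&\xi&=2\log|\cF|+4\log n.
\end{aligned}
\end{equation}
Note that $J\ge5$, $p\ge4$ and $|\cG|2^{-p}\le1/2$. The scheme runs on $n$ interactions. The queries $\tilde q_1,\dots,\tilde q_n$ of $n$ other interactions serve as \emph{anchors}.

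Let $a(q)$ be the smallest element of $\{1,\frac12,\dots,2^{-\lceil\log_2n\rceil}\}$ that is at least $\min\{1,v(q)/b\}$. This function takes at most $\min\{n,J\}$ values, and $a\le2v/b+1/n$.

\header{Weights}
Start from $A_{g,1}=\eta$. The highest level reached by $g$ and its conversion rate are
\begin{equation}
j_{g,t}=\max_{\tau\le t}\Big\lfloor\log_2\frac{A_{g,\tau}}\eta\Big\rfloor,\qquad
\kappa_{g,t}=1-\frac{j_{g,t}}{2J}.
\end{equation}
For anchor $i$, let $\sigma_{i,t}$ be the probability distribution on $\{g:\tilde q_i\in g\}$ with $\sigma_{i,t}(g)\propto A_{g,t}^{-p}$. With $\Amin_t(q)=\min_{g\ni q}A_{g,t}$, set
\begin{align}
m_{g,t}&=\sum_ia(\tilde q_i)\,\sigma_{i,t}(g),\qquad
\lambda_{g,t}=\frac{m_{g,t}}{\kappa_{g,t}A_{g,t}},\\
B_t(q)&=\min\big\{b,\ \Amin_t(q)\Lambda_t(q)/(8p)\big\},\\
A_{g,t+1}&=\max\big\{\eta,\ A_{g,t}+x_{g,t}/\kappa_{g,t}\big\}.
\end{align}
Since $x_{g,t}\le b$, induction gives $\eta\le A_{g,t}\le\eta+2nb\le3n^2$, $j_{g,t}\le J$ and $\kappa_{g,t}\in[1/2,1]$. Given the exposures, the computation is polynomial in $N$ and $|\cG|$.

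\begin{theorem}\label{thm:star}
For $\delta\in(0,1)$, this method is $(\eta,\delta)$-safe, and
\begin{equation}\label{eq:starbound}
\E[\Reg]\le8J\chi/b+C\,b\,LJ^4\xi/n.
\end{equation}
For $\bar\chi\ge\max\{1,\chi\}$, a suitable $b$ gives
$\E[\Reg]\le C\sqrt{\bar\chi LJ^5\xi/n}=\tilde O(\sqrt{s\bar\chi/N})$.
\end{theorem}

The proof takes the next three subsections. All of them use the relative step $z_{g,t}=x_{g,t}/(\kappa_{g,t}A_{g,t})$. Because $w_t\le1/\Lambda_t$,
\begin{equation}\label{eq:step}
w_tB_t\le\frac{A_{g,t}}{8p}\ \text{ on }g,\qquad
|z_{g,t}|\le\frac{|Y_t|}{4pB_t(q_t)}\le\frac1{2p}.
\end{equation}

\subsection{Balance bound on harm}

The estimation error of a segment is proportional to the largest balance it ever held. The falling conversion rate sets aside just enough gain to cover this error.

\begin{lemma}\label{lem:safe}
The balance-based method is $(\eta,\delta)$-safe.
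\end{lemma}
\begin{proof}
For $j\in\{0,\dots,J\}$ let $\beta_j=p/(2^{j+1}\eta)$. The event $j_{g,t}\le j$ is determined before round $t$. On this event $A_{g,t}<2^{j+1}\eta$, so Eq.~\ref{eq:step} lets us apply Eq.~\ref{eq:super} with $\beta_j$. By Markov's inequality and a union bound, with probability at least $1-\delta$,
\begin{equation}\label{eq:error}
\sum_t\one[j_{g,t}\le j]\,(x_{g,t}-\mu_{g,t})\le\frac L{\beta_j}=\frac{2^j\eta}{2J}
\quad\text{for all }g,j.
\end{equation}

Fix $g$, drop it from the notation, and take $j=j_n$. All indicators in Eq.~\ref{eq:error} then equal one. Write $A_{t+1}=A_t+x_t/\kappa_t+e_t$. Since $|z_t|\le1/2$ and $A_t\ge\eta$, we have $0\le e_t\le\eta/2$. Summation by parts gives
\[
\sum_{t=1}^nx_t\ge\kappa_nA_{n+1}-\eta+\sum_{t=2}^n(\kappa_{t-1}-\kappa_t)A_t-\frac{n\eta}2.
\]
Every term of the last sum is nonnegative. If $j\ge1$, consider the first $t$ with $j_t=j$. There $A_t\ge2^j\eta$ and $\kappa_{t-1}-\kappa_t\ge1/(2J)$. So for every $j\ge0$ that sum is at least $(2^j-1)\eta/(2J)$. With Eq.~\ref{eq:error} and $n\ge3$,
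\[
\sum_t\mu_t\ge-\eta\Big(1+\frac1{2J}+\frac n2\Big)\ge-n\eta.\qedhere
\]
\end{proof}

\subsection{Star-number bound on coverage}

To keep $B_t(q)$ large, many anchors must put their weight on segments that contain $q$. The next lemma shows that this holds for most queries, however the anchors choose their segments. It rests on an $\varepsilon$-net argument~\cite{haussler1987}. Let $\cT$ be the collection of sets
\[
(F\setminus F')\cap\{q:a(q)=\alpha\},
\]
where $F,F'\in\cF$ and $\alpha$ is a value of $a$. Then $|\cT|\le n|\cF|^2$.

\begin{lemma}\label{lem:cover}
With probability at least $1-1/n$ over the anchors, the following holds. Take any $T\in\cT$. For each anchor $\tilde q_i\in T$, take any distribution $\nu_i$ on the segments that contain it, and let
$M(q)=\sum_{i:\,\tilde q_i\in T}\nu_i(\{g:q\in g\})$. Then
\[
\E_q\Big[\frac{\one_T(q)}{1+M(q)}\Big]\le\frac{16J\xi}n.
\]
\end{lemma}
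\begin{proof}
Let $I\subseteq\{1,\dots,n\}$ be an interval. A fixed set of probability above $\xi/|I|$ contains no anchor with index in $I$ with probability at most $e^{-\xi}$. There are at most $n^3|\cF|^2=e^\xi/n$ pairs of an interval and a set in $\cT$. So with probability at least $1-1/n$, every set in $\cT$ that avoids the anchors of an interval $I$ has probability at most $\xi/|I|$. We work on this event.

First let each $\nu_i$ be a point mass at a segment $g_i$. For an integer $1\le k\le n/2$, split the indices into $2k$ intervals of length at least $n/(4k)$. For each such interval $I$, the set
\[
T_I=T\setminus\bigcup\{g_i:i\in I,\ \tilde q_i\in T\}
\]
belongs to $\cT$ and avoids the anchors of $I$. Hence $P(T_I)\le4k\xi/n$. A query in $T$ with $M(q)\le k$ lies in at least $k$ of the $2k$ sets $T_I$. Therefore
\[
P(T\cap\{M\le k\})\le8k\xi/n,
\]
which holds trivially for $k>n/2$ as well. Splitting the range of $M$ at powers of two, the expectation in the lemma is at most
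\[
\frac{8\xi}n+\sum_{l=1}^{\lceil\log_2n\rceil}2^{1-l}\cdot\frac{8\cdot2^l\xi}n\le\frac{16J\xi}n.
\]
For general $\nu_i$, draw $g_i\sim\nu_i$ and apply this bound to each draw. The number of drawn segments that contain $q$ has mean $M(q)$, and $z\mapsto1/(1+z)$ is convex. Jensen's inequality completes the proof.
\end{proof}

\subsection{Exposure-divergence bound on regret}

\begin{proof}[Proof of Theorem~\ref{thm:star}]
Safety is Lemma~\ref{lem:safe}. For the regret we apply Lemma~\ref{lem:regret} to
\begin{equation}
\Phi_t=\sum_i\frac{a(\tilde q_i)}p\log\sum_{g\ni\tilde q_i}A_{g,t}^{-p}.
\end{equation}

\emph{One round.} For $p\ge4$ and $|z|\le1/(2p)$, Taylor's theorem gives $(1+z)^{-p}\le1-pz+2p^2z^2$. We also have $A_{g,t+1}\ge A_{g,t}(1+z_{g,t})$. Using $\log(1+u)\le u$,
\[
\Phi_{t+1}-\Phi_t\le\sum_gm_{g,t}\big(-z_{g,t}+2pz_{g,t}^2\big).
\]
Now $m_{g,t}z_{g,t}=\lambda_{g,t}x_{g,t}$. By Eq.~\ref{eq:identity} and~\ref{eq:step}, the quadratic part is at most $2p\cdot|Y_t|\cdot|Y_t|/(4pB_t(q_t))$. This proves Eq.~\ref{eq:potential}.

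\emph{Range of the potential.} Balances start at $\eta$ and never exceed $2^J\eta$. Hence
\[
\Phi_1-\Phi_{n+1}\le\Big(\frac{\log|\cG|}p+J\log2\Big)\sum_ia(\tilde q_i)\le J\sum_ia(\tilde q_i).
\]
The expectation of the right-hand side is at most $nJ(4\chi/b+1/n)$.

\emph{Clipping cost.} Fix a round, drop its index, and assume the event of Lemma~\ref{lem:cover}. Partition $Q$ into the at most $2J^2$ sets
\[
T=\{q:2^j\eta\le\Amin(q)<2^{j+1}\eta,\ a(q)=\alpha\}.
\]
Each belongs to $\cT$, because $\{\Amin<u\}$ is the union of the segments with balance below $u$.

For an anchor $\tilde q_i\in T$, the segments with $A_g\ge2\Amin(\tilde q_i)$ have $\sigma_i$-mass at most $|\cG|2^{-p}\le1/2$. Let $\nu_i$ be $\sigma_i$ conditioned on the remaining segments, so that $\sigma_i\ge\nu_i/2$. These segments satisfy $A_g<2^{j+2}\eta\le4\Amin(q)$ for every $q\in T$. Consequently, for $q\in T$,
\[
\Amin(q)\Lambda(q)\ge\sum_{g\ni q}m_g\frac{\Amin(q)}{A_g}\ge\frac{\alpha M(q)}8.
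\]
If $v(q)>b$, then $\min\{1,v/B\}\le v/b$. Otherwise $v(q)\le\alpha b$, so $v/B\le\max\{v/b,\,64pb/M\}$. In both cases
\[
\min\Big\{1,\frac vB\Big\}\le\frac vb+\frac{128pb}{1+M}.
\]
Summing Lemma~\ref{lem:cover} over the sets $T$, and adding the probability that its event fails,
\[
\E\psi_t\le2\chi/b+4096\,p\,b\,J^3\xi/n+1/n.
\]

Lemma~\ref{lem:regret} now gives Eq.~\ref{eq:starbound}, since $4J+16\le8J$. For the last claim take $b=\sqrt{\bar\chi n/(LJ^3\xi)}$ and use Lemma~\ref{lem:unions}. If this $b$ lies outside $[1,n]$, the claimed bound exceeds one and holds for any admissible $b$.
\end{proof}

Together with Theorem~\ref{thm:exp} and Section~\ref{sec:lower}, this proves Theorem~\ref{thm:main}.

\subsection{Optimizing over a policy class}

The candidate can itself be learned from part of the log. If it is selected with an exposure-based penalty, only the comparator needs a small divergence.

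\begin{corollary}\label{cor:class}
Let $\Pi$ be a finite policy class, $N=3n\ge9$, $b\in[1,n]$ and $\eta\in(0,1]$. There is an $(\eta,\delta)$-safe method such that, for every $\pi\in\Pi$,
\[
U(\pi)-\E U(\hat\pi)\le\frac{17J\chi(\pi)}b+\frac{Cb}n\big(J\log|\Pi|+LJ^4\xi\big).
\]
For $\bar\chi\ge1$, a suitable $b$ gives overall regret $\tilde O(\sqrt{\bar\chi(s+\log|\Pi|)/N})$ against all $\pi\in\Pi$ with $\chi(\pi)\le\bar\chi$.
\end{corollary}
\begin{proof}
Let $\pi^b$ follow $\pi$ where $v_\pi\le b$, and $\pi_0$ elsewhere. With $\Gamma=4J$ and $V_\pi=\E_qv_{\pi^b}$, define
\begin{align*}
S(\pi)&=[X^{\pi^b}]_b-2\Gamma v_{\pi^b}(q)/b,\\
H(\pi)&=\Gain_Q(\pi^b)-\Gamma V_\pi/b.
\end{align*}
Let $\tilde\pi$ maximize the sum of $S$ over $n$ interactions. Run the balance-based method on the other $2n$ interactions with candidate $\tilde\pi^b$. By Theorem~\ref{thm:star} the result is safe, and
\[
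\E\Gain_Q(\hat\pi)\ge\E H(\tilde\pi)-CbLJ^4\xi/n.
\]

Since $v_{\pi^b}\le b$ and $b\ge1$, we have $\E S(\pi)^2\le10\Gamma^2V_\pi$. For $\beta=1/(32\Gamma b)$, Eq.~\ref{eq:bias} then gives
\[
\log\E e^{\beta S(\pi)}\le\beta\E S(\pi)+\beta^2\E S(\pi)^2\le\beta H(\pi).
\]
By Eq.~\ref{eq:max} and the choice of $\tilde\pi$, every $\pi\in\Pi$ satisfies $\E H(\tilde\pi)\ge\E S(\pi)-\log|\Pi|/(\beta n)$. Replacing $\pi$ by $\pi^b$ loses at most $P(v_\pi>b)\le\E_q[v_\pi\one[v_\pi>b]]/b$. Hence $\E S(\pi)\ge\Gain_Q(\pi)-2(2\Gamma+1)\chi(\pi)/b$, which proves the first claim. For the second take $b=\sqrt{\bar\chi n/(s+\log|\Pi|)}$. It lies in $[1,n]$ unless the bound is trivial.
\end{proof}

Thus when $s\le\log|\Pi|$, segment safety changes the usual learning rate $\sqrt{\bar\chi\log|\Pi|/N}$ only by logarithmic factors.

\section{Zero Tolerance and Discussion}\label{sec:exact}

Theorem~\ref{thm:star} depends on $\eta$ only through its logarithm. We now show that $\eta$ still cannot be set to zero at that cost.

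\subsection{Height bounds on regret}

\begin{theorem}\label{thm:exact}
Let $\cG$ have height $h$, and let $\bar\chi\ge1$ and $0<\delta\le1/100$. Every $(0,\delta)$-safe method has expected overall regret at least
\[
c\min\Big\{\frac1{\log(60h)},\sqrt{\frac{h\bar\chi}{N\log(60h)}}\Big\}
\]
on some instance with $\chi\le\bar\chi$. Conversely, some $(0,\delta)$-safe method has expected overall regret at most
\[
C\sqrt{h\bar\chi\log(|\cG||\cF|/\delta)/N}=\tilde O\big(\sqrt{hs\bar\chi/N}\big)
\]
on all such instances.
\end{theorem}
\begin{proof}
\emph{Lower bound.} Use the instances of Section~\ref{sec:lower} with $k=h$ and with queries that witness the height. Draw the signs independently with $\Pr(\zeta_i=1)=2/3$. Put
\[
l=\log(60h),\qquad m=\frac N{\bar\chi h},\qquad
\alpha=\frac1{33}\min\Big\{\frac1l,\frac1{\sqrt{ml}}\Big\}.
\]
Let $W_i$ be the number of ones minus the number of zeros recorded for $q^i$ in the augmented log. Given the signs, for $0\le u\le1$,
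\[
\E e^{\pm uW_i}\le\exp\big(m(2\alpha u+u^2)\big).
\]
For $u=32\alpha l$ the exponent is at most $1088\,m\alpha^2l^2\le l$. So $\Pr(|W_i|\ge1/(16\alpha))\le2e^{-l}$. With probability at least $29/30$, all $|W_i|$ are below $1/(16\alpha)$. On this event, the posterior odds of $\zeta_i=1$ lie in $[2e^{-1/2},2e^{1/2}]$ for every $i$. Both values of each sign then have posterior probability at least $1/5$.

Suppose that the output has $z\ne0$ in Eq.~\ref{eq:hardgain}, and let $i$ be the first index with $z_i\ne0$. No later query belongs to $g_i$, so $\Gain_{g_i}(\hat\pi)=\alpha\zeta_iz_i/h$. Given the augmented log, the output is independent of the signs. On the event above, this gain is therefore negative with conditional probability at least $1/5$. Safety forces
\[
\Pr(z\ne0)\le5\delta+1/30\le1/12.
\]
The expected overall gain of $\hat\pi$ is thus at most $\alpha/12$. That of $\pi_1$ is $\alpha(1-\gamma)/3\ge\alpha/6$. Some sign vector has expected overall regret at least $\alpha/12$.

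\emph{Upper bound.} Fix $b\ge1$ and call $q$ active if $v(q)\le b$. Let $Y_t$ be the estimate of Lemma~\ref{lem:pess} with $B=b$ for active queries, and zero otherwise. For $T\subseteq Q$ put
\[
\hat G(T)=\sum_{t=1}^NY_t\one_T(q_t),\qquad G(T)=N\,\E_q\big[\Delta\one_T\one[v\le b]\big].
\]
By Eq.~\ref{eq:mgf}, $\E\exp((\hat G(T)-G(T))/(8b))\le1$. Let $\tau=8b\log(|\cG||\cF|/\delta)$ and start from $F=\emptyset$. While some segment $g\not\subseteq F$ has $\hat G(g\setminus F)<\tau$, replace $F$ by $F\cup g$. Then deploy $\pi_1$ on the active queries outside $F$, and $\pi_0$ elsewhere.

By Eq.~\ref{eq:max}, with probability at least $1-\delta$ we have $G(g\setminus F')\ge\hat G(g\setminus F')-\tau$ for all $g\in\cG$ and $F'\in\cF$. Every segment is contained in the final $F$ or passes its test, so its gain is nonnegative.

Each step adds a query outside all earlier chosen segments, so there are at most $h$ steps. The removed pieces are disjoint, which gives $\hat G(Q\setminus F)\ge\hat G(Q)-h\tau$. Eq.~\ref{eq:max} gives $\E G(Q\setminus F)\ge\E\hat G(Q\setminus F)-\tau$. Also $\E Y_t\ge\E_q\Delta-5\chi/(2b)$. The expected overall regret is therefore at most $5\chi/(2b)+(h+1)\tau/N$. Take $b=\sqrt{\bar\chi N/(h\log(|\cG||\cF|/\delta))}$. If this is below one, returning $\pi_0$ meets the bound.
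\end{proof}

\subsection{Illustrative comparison}

Order queries by frequency, and protect the tail at each of $m$ distinct cut-offs. This family has $s=1$ and $h=m$. With tolerance zero, Theorem~\ref{thm:exact} shows that the minimax overall regret is $\tilde\Theta(\min\{1,\sqrt{m\bar\chi/N}\})$. Up to logarithms, this is the cost of protecting $m$ disjoint segments. The reason is that the rarest band of queries on which the ranking changes has to be certified by itself.

With tolerance $N^{-100}$, Theorem~\ref{thm:main} gives regret $\tilde\Theta(\sqrt{\bar\chi/N})$. Intuitively, the tolerance pays for a minute change on the rarest queries. The gain from that change pays for a larger change on more frequent queries, and so on. Because the growth is geometric, the size of the initial tolerance matters only logarithmically.

\section{Conclusion}

We studied safe deployment when no segment in a given family may lose more than a tolerance far below statistical noise. Under a position-based click model with known exposures, we characterized the minimax regret for every finite family, up to logarithmic factors. It depends on the rankers through their exposure-based divergence and on the segments through their star number. Families with a small star number, such as all cut-offs on a few query features, can be protected with any inverse-polynomial tolerance at nearly the usual learning rate. With tolerance zero the same families can be much more expensive.

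Our results have limits. The logarithmic factors and constants in Theorem~\ref{thm:star} are large, and we have not tested the method on data. The characterization is worst-case over query distributions, so particular distributions may be easier. For tolerance zero, a factor $\sqrt s$ remains between our bounds. Closing this gap, and allowing estimated exposures, are natural next steps.

\end{document}
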